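# How the optimal control of a store depends on its capacity: sharp bounds, with applications to the sizing of energy storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal control of a store used for arbitrage varies with its capacity. The store trades for $T$ periods against known convex costs, has rate constraint $P$, does not leak, and starts and ends empty. We show that, as the capacity grows from zero to infinity, the trades of the least optimal control change in total by at most $PT\left(1+\frac23\log_3(T/2)\right)$. A price-taking store attains this bound whenever $T=2\cdot3^m$. For such a store we find the optimal control and the value at *every* capacity in $O(T\log T)$ operations, which is optimal for algebraic computation trees. With market impact and a bounded number of linear or quadratic cost pieces per period, the value as a function of capacity has order $T^2$ pieces in the worst case. When the cost pieces are linear, any $T$ capacities can still be valued in about $T^{3/2}$ operations. A smaller exponent would carry over to the zero-weight triangle problem.

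## I. Introduction

How much of a store's trading schedule has to be revised when the store is made larger? Anyone sizing an energy store must compare many capacities against one long series of prices. Whether these problems can be solved together depends on how far apart their solutions are.

Cruise, Gibbens and Zachary [1] characterise the optimal control of one given store and construct it sequentially in time. They observe that the control of a "small", or price-taking, store depends, up to scale, on its capacity $E$ and rate $P$ only through the duration $E/P$, and they illustrate three values of this ratio. We ask how far their results can be extended from one capacity to all capacities. For a store which does not leak, and which starts and ends empty, we obtain the following answers.

1. For any convex costs, the total revision of the (least) optimal schedule over all capacities is at most $PT\left(1+\frac23\log_3(T/2)\right)$. Equality holds for a small store of any efficiency, with suitable prices, when $T=2\cdot3^m$.
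2. For a small store, solving the problem for all capacities has the same order of complexity as sorting the prices.
3. Linear market impact, together with any inefficiency, can give the value curve order $T^2$ pieces, which is the largest possible order. For piecewise linear costs with boundedly many pieces per period, $T$ capacities can be valued in $T^{3/2}(\log T)^{O(1)}$ operations. Improving this exponent would improve the exponent of exhaustive search for zero-weight triangles.

For a single capacity, near-linear algorithms are known; see, for example, [4], [5]. Applying them to each duration in turn takes at least quadratic time. The derivative of the value at a given capacity is studied in [2], and Girard [3] computes such derivatives exactly and uses them in an iterative sizing method. We know of no earlier subquadratic bound for computing the whole curve of a small store.

The closest mathematical work concerns the dual problem, a one-dimensional *fused lasso* in which $E$ is the regularisation parameter. For purely quadratic costs, fused intervals never separate [6], and the whole path may be found by merging them [7]. Paths for piecewise linear costs are studied in [8]. Quadratically long paths are constructed in [9], using weights which correspond to a capacity that varies in time. We borrow the merging idea in Section V, and the monotonicity in Lemma 1 is a standard lattice argument [10]. Upper bounds like that in Theorem 4 are familiar in this literature; what is new there is the matching example.

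Section II formulates the problem and proves the general bound, and Section III gives the algorithm. Section IV shows that both are sharp for the small store. Section V treats market impact, and Section VI discusses the scope of the results.

## II. Problem formulation and variation of the solution

Let $T\ge2$. A control is a vector of levels $S=(S_0,\dots,S_T)$, with trades $x_t=S_t-S_{t-1}$. The cost function $C_t$ of period $t$ is continuous and convex on $[-P,P]$, is infinite elsewhere, and has $C_t(0)=0$. The problem is

$$
\mathbf P(E):\quad\text{minimise } G(S)=\sum_{t=1}^T C_t(x_t)\quad\text{subject to } S_0=S_T=0,\quad 0\le S_t\le E .
$$

The *value* $V(E)$ is minus the minimum. It is concave, and is constant for $E\ge PT/2$. A small store has, on $[-P,P]$,

$$
C_t(x)=c^{(b)}_t x^+-c^{(s)}_t x^-,\qquad c^{(b)}_t\ge c^{(s)}_t, \tag{1}
$$

where $x^\pm=\max(\pm x,0)$. It has efficiency $\eta$ if $c^{(s)}_t=\eta c^{(b)}_t$ for all $t$.

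Call $\mu=(\mu_1,\dots,\mu_T)$ a *certificate* for a feasible control $S$ if

- each $x_t$ minimises $C_t(x)-\mu_tx$;
- $\mu_{t+1}>\mu_t$ only when $S_t=E$, and $\mu_{t+1}<\mu_t$ only when $S_t=0$.

Theorem 1 of [1] states that a control with a certificate is optimal. The reason is that, for any $S'$ with the same endpoints,

$$
G(S')-G(S)\ge\sum_{t=1}^{T-1}(\mu_t-\mu_{t+1})(S'_t-S_t). \tag{2}
$$

This argument uses only those capacity constraints at which $\mu$ changes. It also shows that $S$ is the only solution if each $x_t$ is a unique minimiser.

For any two vectors $R,R'$, the increments of their pointwise minimum and maximum lie between those of $R$ and $R'$, and have the same sum. Convexity therefore gives

$$
G(R\wedge R')+G(R\vee R')\le G(R)+G(R'). \tag{3}
$$

Thus the compact set of solutions of $\mathbf P(E)$ is closed under $\wedge$, and has a least element $S(E)$. We write $x(E)$ for its trades. A time $t$ is *full at* $E$ if $S_t(E)=E$, and *empty at* $E$ if $S_t(E)=0$.

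**Lemma 1.** *Let $0\le E<E'=E+h$, and put $D=S(E')-S(E)$.*

*(i) We have $0\le D_t\le h$ for all $t$.*

*(ii) Let $0\le\theta<h$. Every maximal run of times with $D_t>\theta$ contains a time which is full at $E$. Every maximal run with $D_t\le\theta$ contains a time which is empty at $E$.*

*Proof.* Write $S=S(E)$ and $S'=S(E')$.

(i) The controls $S\wedge S'$ and $S\vee S'$ are feasible for $E$ and $E'$ respectively. By (3) both are optimal, so $S\le S'$ because $S$ is least. Adding a constant to all levels does not change $G$, so the same reasoning applies to $S\vee(S'-h)$ and $(S+h)\wedge S'$. Since $S'$ is least, $S'\le S+h$.

(ii) Let $I=\{u,\dots,v-1\}$ be a maximal run with $D_t>\theta$. Then $x'_u>x_u$ and $x'_v<x_v$. If $I$ contains no full time, then $S+\varepsilon\mathbf 1_I$ and $S'-\varepsilon\mathbf 1_I$ are feasible for small $\varepsilon>0$. Their trades have moved towards each other, so their total cost has not increased. Both are therefore optimal, although $S'$ was least. This is a contradiction.

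Now let $I$ be a maximal run with $D_t\le\theta$ and no empty time. It contains neither $0$ nor $T$, and $S'_t<E'$ on $I$. The same argument applied to $S-\varepsilon\mathbf 1_I$ and $S'+\varepsilon\mathbf 1_I$ contradicts the choice of $S$. ∎

For $E>0$, read the labels "full" and "empty" in time order, skipping unlabelled times. Let $2n(E)$ be the number of changes of label, so that $n(E)\le T/2$ counts the complete cycles of the store. By Lemma 1(i), a time which is full or empty at one capacity has the same label at every smaller capacity. Hence $n$ is nonincreasing.

Define the *total revision* $\Lambda$ to be the sum over $t$ of the total variation of $E\mapsto x_t(E)$ on $[0,\infty)$.

**Theorem 1.** *For any convex costs as above,*

$$
\Lambda=2\int_0^\infty n(E)\,dE\ \le\ PT\left(1+\tfrac23\log_3\tfrac T2\right). \tag{4}
$$

*Further, every $x_t(E)$ is monotone on each interval on which $n$ is constant.*

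*Proof.* With the notation of Lemma 1 and $E>0$,

$$
\|x(E')-x(E)\|_1=\sum_t|D_t-D_{t-1}|=2\int_0^h\#\{\text{maximal runs with }D_t>\theta\}\,d\theta .
$$

By Lemma 1(ii) the integrand is at most $n(E)$. It is at least $n(E')$, because $D_t=h$ at times full at $E'$ and $D_t=0$ at times empty at $E'$. Thus

$$
2h\,n(E')\le\|x(E')-x(E)\|_1\le2h\,n(E).
$$

Since $x(E)$ is continuous at $0$, summing over fine partitions gives the identity in (4). Where $n$ is constant these distances are additive, which forces every coordinate to be monotone.

For the inequality we may suppose that $n$ is not identically zero. Put $e_j=\sup\{E:n(E)\ge j\}$ for $1\le j\le\max n$, so that $\Lambda=2\sum_je_j$. Fix $\beta\in(0,1)$. We construct successive partitions of $[0,T]$. The $j$th has $2j$ intervals, whose endpoints are alternately empty and full at $\beta e_j$.

The first partition is $0<A<T$, where $A$ is any time full at $\beta e_1$. The endpoints of the $j$th partition keep their labels at $\beta e_{j+1}$. At that capacity there are at least $2j+2$ changes of label, and each interval contains an odd number of them. Some interval can therefore be split into three with alternating labels, and this gives the next partition. By the rate constraint, each of the three parts has length at least $\ell=\beta e_{j+1}/P$.

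Let $\varphi(z)=\frac23z\log_3z$. The expression $\varphi(a+b+c)-\varphi(a)-\varphi(b)-\varphi(c)$ increases in each argument. For $a,b,c\ge\ell$ it is therefore at least
$$\varphi(3\ell)-3\varphi(\ell)=2\ell .$$
So the split reduces the sum of $\varphi$ over the interval lengths by at least $2\beta e_{j+1}/P$. That sum remains nonnegative, as all lengths are at least $1$. Also $\beta e_1/P\le\min(A,T-A)$. Hence

$$
\beta\Lambda/P\le2\min(A,T-A)+\varphi(A)+\varphi(T-A).
$$

The right side is symmetric about $A=T/2$ and convex on $[0,T/2]$. Its values at the ends of that interval are $\varphi(T)$ and $T+2\varphi(T/2)$, and the second is larger. Letting $\beta\to1$ gives (4). ∎

## III. Algorithm

Theorem 1 suggests that the solutions for successive capacities might be found at constant cost per unit revised, in the worst case. We now achieve this when $P$ is an integer and each $C_t$ is linear between consecutive integers. The small store is the case $P=1$, after a choice of energy unit.

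*Reduction to integers.* Let $S$ be feasible for $\mathbf P(E)$ and let $\theta$ be uniform on $[0,1)$. Then $\lfloor S+\theta\rfloor$ is feasible for $\mathbf P(\lfloor E+\theta\rfloor)$. Its trade in period $t$ is $\lfloor x_t\rfloor$ or $\lceil x_t\rceil$ and has mean $x_t$, so its mean cost is $G(S)$.

Together with concavity, this shows that $V$ is linear between integers. Optimal controls at other capacities may thus be obtained by interpolation. For integer $k$ it also shows that $\lfloor S(k)+\theta\rfloor$ is optimal for almost all $\theta$. Taking $\theta$ small, we see that $S(k)$ is integral.

Divide period $t$ into *lots* $(t,i)$, for integers $-P<i\le P$, with prices $C_t(i)-C_t(i-1)$. A lot is *taken* if $i\le x_t$, and is *free* otherwise. Add $\varepsilon(T-t)$ to each price in period $t$, where $\varepsilon$ is a symbolic positive infinitesimal. This adds $\varepsilon\sum_tS_t$ to $G$, so that $S(k)$ becomes the unique best integer control. We sort all the lots once by price, breaking the remaining ties by $i$.

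*One step.* Call $D\in\{0,1\}^{T+1}$ *admissible* if $D_0=D_T=0$ and $S(k)+D$ obeys the rate constraint. Each upward switch of $D$ takes the cheapest free lot of its period, and each downward switch releases the dearest taken lot. Every such $S(k)+D$ is feasible for $\mathbf P(k+1)$. By Lemma 1(i), the difference $D^*=S(k+1)-S(k)$ is therefore the unique cheapest admissible vector.

Suppose that we have a list, in time order, of candidate lots which includes those used by $D^*$. A dynamic programme with the two states $0$ and $1$ then finds $D^*$ in time linear in the length of the list. For $k=0$ we use two candidates from every period. For larger $k$ far fewer are needed.

**Lemma 2.** *Let $k\ge K\ge1$, and consider a block of at most $\lceil K/P\rceil$ consecutive periods. Within this block $D^*$ can take only the cheapest free lot $\alpha$, and can release only the dearest taken lot $\omega$. If it does both, then $\alpha$ is cheaper than $\omega$.*

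*Proof.* Call $S_t(k)$ an *inner level* if periods $t$ and $t+1$ both lie in the block. Inner levels differ by less than $K$, so they do not include both $0$ and $k$. Three switches of $D^*$ in the block would enclose a complete run of ones and a complete run of zeros, contrary to Lemma 1(ii). So there are at most two.

A single switch can be moved to the period of $\alpha$ or $\omega$, as appropriate. This preserves admissibility and does not increase the cost, so by uniqueness the switch is already there.

Suppose there are two switches. Deleting both preserves admissibility, so the lot released is dearer than the lot taken. Hence $\omega$ is dearer than $\alpha$, and they lie in different periods.

If the upward switch comes first, then some inner level is $k$ by Lemma 1(ii), and so none is $0$. Were $\omega$ earlier than $\alpha$, releasing $\omega$ and taking $\alpha$ would be a feasible improvement of $S(k)$ itself. Thus $\alpha$ is earlier. If the downward switch comes first, then no inner level is $k$, and in the same way $\omega$ is earlier.

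In either case the switches can be moved to $\alpha$ and $\omega$ without changing their order. Uniqueness again completes the proof. ∎

*Phases.* For $K=1,2,4,\dots$ up to $PT/2$, we perform the steps $K\le k<2K$ using one fixed division into blocks of $\lceil K/P\rceil$ periods, the last possibly shorter. There are $O(PT/K)$ blocks. At the start of the phase, one pass through the sorted lots produces sorted lists of the free lots and the taken lots of every block.

It remains to maintain $\alpha$ and $\omega$ in constant time. If a step moves both, we move them one after the other; by the last assertion of Lemma 2, the first move does not alter the second.

We keep the lots which a block releases during the phase on a stack, and claim that this stack is always sorted. When a lot $y$ was released, it was the dearest taken lot. Each lot taken afterwards, while $y$ remained free, was the cheapest free lot and so precedes $y$ in the price order. Any lot placed above $y$ therefore precedes it too, which proves the claim.

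Thus $\alpha$ is either the top of this stack or the head of what remains of the original free list. A second stack, of lots taken during the phase, gives $\omega$ in the same way.

Each step now costs $O(PT/K)$ operations, each phase costs $O(PT)$, and there are $O(\log(PT))$ phases. We have proved the following.

**Theorem 2.** *Suppose that $P$ is an integer and that each $C_t$ is linear between consecutive integers. Then the entire function $V$, and the nonzero entries of $x(k+1)-x(k)$ for all integers $k\ge0$, can be computed in $O(PT\log(PT))$ operations. For a small store, $O(T\log T)$ operations suffice for all durations together.*

## IV. The "small" store

We now take $P=1$ and show that neither of the preceding results can be improved. The extremal price series superposes square waves whose periods increase by factors of three, matching the three-way splits in the proof of Theorem 1.

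**Theorem 3.** *(i) For every $\eta\in(0,1]$ and every $T=2\cdot3^m$, there are positive prices for which a small store of efficiency $\eta$ attains equality in (4).*

*(ii) Computing $V(1),\dots,V(\lfloor T/2\rfloor)$ for costs of the form (1) requires $\Omega(T\log T)$ operations in the algebraic computation tree model.*

*Proof.* (i) Fix $B>1/\eta$ and define

$$
s_i(t)=(-1)^{\lfloor(t-1)/3^i\rfloor},\qquad \log_Bc^{(b)}_t=-\sum_{i=0}^m2^is_i(t).
$$

For $E=3^j$, with $0\le j\le m$, consider the trades $x_t=s_j(t)$. The store is then full at odd multiples of $3^j$ and empty at even multiples. Put

$$
\log_B\mu_t=-\sum_{i>j}2^is_i(t).
$$

Then $\log_B(\mu_t/c^{(b)}_t)=\sum_{i\le j}2^is_i(t)$ is a nonzero integer with the sign of $s_j(t)$. Hence $\mu_t>c^{(b)}_t$ when $s_j(t)=1$, and $\mu_t<\eta c^{(b)}_t$ when $s_j(t)=-1$. In both cases $x_t$ uniquely minimises $C_t(x)-\mu_tx$.

The wave $s_i$ changes between $t$ and $t+1$ exactly when $3^i$ divides $t$. It falls if $t$ is odd and rises if $t$ is even. So $\mu$ increases only at full times and decreases only at empty times. It is a certificate, and $x(3^j)=s_j$ is the only solution.

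Finally, $\|s_0\|_1=T$, and $s_j$ differs from $s_{j-1}$ in one third of the periods. Therefore $\Lambda\ge T+\frac23mT$, which is the right side of (4).

(ii) Let $T=2r$. In the first $r$ periods let both prices be $1$. In the others let the buying price be $2$, and let the selling prices be arbitrary numbers in $(1,2)$. For $k\le r$, the quantity $1+V(k)-V(k-1)$ is the $k$th largest of these numbers. With $O(r)$ further operations we can thus decide whether they are distinct, and this requires $\Omega(r\log r)$ operations [11]. For odd $T$, add one more initial period. ∎

The solutions used in (i) are unique, so no other way of breaking ties can reduce the total revision.

## V. The store with market impact

Theorem 1 bounds the *amount* of energy rescheduled for all convex costs. With market impact, however, a small movement may cross many breakpoints of the cost functions, and may do so repeatedly.

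Both examples of this section use a *spiral of order $m$*. In time order it consists of

- periods indexed $r=2m,2m-1,\dots,1$;
- some *central* periods;
- periods indexed $r=1,2,\dots,2m+1$.

We take $P=2m+2$. Given $1\le j\le m$ and $2j\le E<2j+1$, call an indexed period *outer* if $r>2j$, and *inner* otherwise.

In the controls below, an outer period buys $E$ if $r$ is even and sells $E$ if $r$ is odd. The inner and central periods must then take the store from empty to full. If the inner periods trade $(-1)^rr$, the levels reached before the centre are

$$
2j,\ 1,\ 2j-1,\ 2,\ \dots,\ j+1,\ j. \tag{5}
$$

The levels after the centre, read backwards from the full store, are $E$ minus these numbers. The central periods are left to buy $E-2j$. They therefore pass through the same range of purchases once for every $j$.

**Theorem 4.** *If the $C_t$ are piecewise quadratic with $N$ pieces in total, then $V$ is piecewise quadratic with $O(NT)$ pieces. Conversely, for any $\eta\in(0,1)$, $\kappa>0$, $P>0$ and $T=5m+1$, there are positive prices $c_t$ such that the costs*

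$$
C_t(x)=c_tx^+-\eta c_tx^-+\kappa x^2
$$

*give $V$ at least $m^2$ breakpoints.*

*Proof.* By Theorem 1, each $x_t(E)$ consists of at most $T/2+1$ monotone parts. Its position relative to a given breakpoint of $C_t$, or to $\pm P$, therefore changes $O(T)$ times. Each time loses its label at most once. So the capacities divide into $O(NT)$ intervals on which all these positions and labels are fixed.

On such an interval, $S(E)$ is a local, and hence global, minimiser of one convex quadratic subject to fixed linear equations whose right sides are affine in $E$. The minimum is then quadratic in $E$.

For the example, rescale energy and money so that $\kappa=\frac12$ and $P=2m+2$. Take a spiral of order $m$ with $m$ central periods, and a large constant $p$. Put $c_t=p-r$ for even $r$, and $\eta c_t=p+r$ for odd $r$. In the $i$th central period put $c_t=p+\nu_i$, where $\nu_i=i/(10m^2)$. We choose $p$ so large that all costs are increasing and $\eta(p+\nu_m)\le p$.

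For $E=2j+y$ with $0\le y\le\frac12$, define $\nu=\nu(y)\in[0,\frac12]$ by

$$
4j\nu+\sum_{i=1}^m(\nu-\nu_i)^+=y. \tag{6}
$$

Let the $4j$ inner periods trade $(-1)^rr+\nu$, and let the $i$th central period trade $(\nu-\nu_i)^+$. When $y=0$ the resulting levels lie in $[0,2j]$, by (5). The additional trades are nonnegative and total $y$, so the control is feasible.

Take $\mu_t=p+\nu$ in inner and central periods. Take $\mu_t=p-r+E<p$ in outer buying periods, and $\mu_t=p+r-E\ge p+\frac12$ in outer selling periods. Each trade minimises $C_t(x)-\mu_tx$, and $\mu$ rises only at full times and falls only at empty times. So the control is optimal.

The outer costs are quadratic in $y$, and the remaining costs have derivative $p+\nu(y)$. At $\nu=\nu_m$ the left side of (6) is less than $\frac12$, so $\nu(y)$ has $m$ kinks in $(0,\frac12)$. Each is a jump of $V''$, and there are $m$ choices of $j$. ∎

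The rate constraint never binds in this example. If in addition $\eta=1$, the first part of the proof gives only $O(T)$ pieces. It is thus the combination of impact and inefficiency which produces the quadratic growth.

One may still hope to value many specified capacities without writing down the whole curve. The relevant benchmark turns out to be the *zero-weight triangle problem*: given three $m\times m$ integer matrices, decide whether $a_{ij}+b_{jk}+g_{ik}=0$ for some $i,j,k$. Exhaustive search takes order $m^3$ operations; see [12] for the relation of this problem to 3SUM and to minimum-weight triangles.

**Theorem 5.** *Suppose that each $C_t$ is piecewise linear with a bounded number of pieces.*

*(i) The value $V$ at any $T$ given capacities can be computed in $T^{3/2}(\log T)^{O(1)}$ operations.*

*(ii) If this can be done in $O(T^\gamma)$ operations for some $\gamma\ge1$, even with at most three pieces per period, then the zero-weight triangle problem can be solved in $O(m^{2\gamma})$ operations.*

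*Proof of (i).* By a *slope* we mean the slope of a piece of some $C_t$. For an interval $\sigma$ of periods, let

$$
\Phi_\sigma(y)=\min\Big\{\sum_{t\in\sigma}C_t(x_t):\sum_{t\in\sigma}x_t=y\Big\}.
$$

Its pieces are those of the $C_t$, $t\in\sigma$, sorted by slope. Let $[X^-_\sigma(\lambda),X^+_\sigma(\lambda)]$ be the set of minimisers of $\Phi_\sigma(y)-\lambda y$. A range tree on the pairs (period, slope), together with binary search, evaluates $X^\pm_\sigma$ and $\Phi_\sigma$ in polylogarithmic time.

As $E$ increases we maintain a partition of the periods into intervals $\sigma$, each carrying a slope $\mu_\sigma$. Each cut is marked full or empty, and the ends $0$ and $T$ count as empty. Put $d_\sigma=1$ if $\sigma$ runs from empty to full, $d_\sigma=-1$ if it runs from full to empty, and $d_\sigma=0$ otherwise. The *relaxed problem* keeps, of the capacity constraints, only $S_t\le E$ at full cuts and $S_t\ge0$ at empty cuts. We maintain three properties:

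- (a) $X^-_\sigma(\mu_\sigma)\le d_\sigma E\le X^+_\sigma(\mu_\sigma)$ for every $\sigma$;
- (b) $\mu$ does not fall across a full cut or rise across an empty cut;
- (c) the relaxed problem has the same minimum as $\mathbf P(E)$.

By (2), these imply

$$
V(E)=-\sum_\sigma\Phi_\sigma(d_\sigma E). \tag{7}
$$

At $E=0$ we use single periods, take for $\mu_t$ a one-sided derivative of $C_t$ at $0$, and mark the cuts so that (b) holds. Whenever two neighbours have equal slopes we may merge them. The same control and multipliers remain a certificate, so (a)–(c) persist.

Property (c) also persists when $E$ increases to $E+h$ with the cuts fixed. Indeed, let $S=S(E)$, which solves the relaxed problem at $E$, and let $S'$ solve it at $E+h$. The two applications of (3) in Lemma 1(i) show that $S\vee S'$, and then $(S+h)\wedge(S\vee S')$, also solve it at $E+h$. The latter control is feasible for $\mathbf P(E+h)$.

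To preserve (a) as $E$ grows, we raise $\mu_\sigma$ when $d_\sigma=1$ and lower it when $d_\sigma=-1$, in each case only as far as necessary. We leave it fixed when $d_\sigma=0$. Current values are computed on demand by binary search.

At a cut, let $\sigma$ be the side which (b) requires to have the smaller slope, and let $\tau$ be the other side. Then $d_\sigma\ge0\ge d_\tau$, so the two slopes can only approach each other. They can be kept in order exactly until the capacity reaches

$$
E^*=\max_{\mu_\sigma\le\lambda\le\mu_\tau}\min\{X^+_\sigma(\lambda),\,-X^-_\tau(\lambda)\}.
$$

Here $\lambda$ ranges over slopes, and a term is replaced by $+\infty$ if its interval has $d=0$. One term increases in $\lambda$ and the other decreases, so binary search finds $E^*$.

Keep these numbers in a priority queue and advance to the smallest. At that cut, consider the range through which (a) allows $\mu_\sigma$ to be raised (if $d_\sigma=1$) and the range through which it allows $\mu_\tau$ to be lowered (if $d_\tau=-1$). These ranges meet, since otherwise $E^*$ could be increased. Move the two slopes in turn, stopping as soon as either equals the slope of one of its neighbours. Merge that pair and update the $O(1)$ affected cuts.

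There are at most $T-1$ merges. In near-linear time we thus obtain fewer than $2T$ intervals, each with the range of capacities for which it appears in (7).

The intervals of at most $\sqrt T$ periods contribute functions with $O(T^{3/2})$ pieces in all. We sum these at the given capacities by one sorted sweep. At each capacity fewer than $\sqrt T$ longer intervals appear in (7), and we evaluate these individually.

*Proof of (ii).* Let the matrix entries lie in $[-W,W]$, and put $L=3W+1$ and $\delta=1/(4L(m+1))$. We concatenate $m$ spirals of order $m$. In the $i$th, with $a_{i0}=0$, put

$$
q_r=r\quad(r\text{ odd}),\qquad q_{2j}=2j+\tfrac\delta2\,(a_{ij}-a_{i,j-1}).
$$

The cost of a period with index $r$ has slope $1$ to the left of $(-1)^rq_r$ and slope $4$ to the right.

The points $\frac12+\delta(Lk+g_{ik})$, $1\le k\le m$, increase with $k$. They cut $[0,1]$ into parts of lengths $w_0,\dots,w_m$. The spiral has central periods $k=0,\dots,m$, and the cost of the $k$th has slope $1$ for $x<0$, slope $2+k/m$ on $[0,w_k]$, and slope $4$ beyond. Let $f_i(y)$ be the least cost of buying $y\in[0,1]$ in these periods. Its kinks in $(0,1)$ are exactly the $m$ points above.

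Suppose $|E-2j-\frac12|\le\frac14$. Let the inner periods trade $(-1)^rq_r$, and let the central periods buy $E-2j-\delta a_{ij}\in[0,1]$ as cheaply as possible. The levels (5) are perturbed by at most $\delta W\le\frac14$, so this control is feasible.

It has a certificate equal to $1$ in outer buying periods, to $4$ in outer selling periods, and to the appropriate slope of $f_i$, which lies in $[2,3]$, elsewhere. Hence on this range of capacities

$$
V(E)=(\text{an affine function of }E)-\sum_{i=1}^mf_i(E-2j-\delta a_{ij}).
$$

Now take the second difference of $V$, with step $\delta$, at $E_{jk}=2j+\frac12+\delta(Lk-b_{jk})$. All three capacities lie in the above range, and all arguments and kinks of the $f_i$ lie in $\frac12+\delta\mathbb Z$. As each $f_i$ is convex, the second difference is nonzero exactly when some $f_i$ has a kink at $E_{jk}-2j-\delta a_{ij}$. This means that, for some $i$ and $k'$,

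$$
L(k-k')=a_{ij}+b_{jk}+g_{ik'} .
$$

The right side is less than $L$ in absolute value. So the equation holds exactly when $k'=k$ and $(i,j,k)$ is a zero-weight triangle. The instance has $T=m(5m+2)$ periods and uses $3m^2\le T$ capacities, and its data have $O(\log(mW))$ bits each. ∎

## VI. Commentary and conclusions

Each additional unit of capacity reschedules two units of energy for every complete cycle of the store, and cycles can only merge as the store grows. These two facts give the exact bound (4). For a small store they also allow the single-capacity problem of [1] to be solved for every duration at once, at the cost of a sort and no less. With market impact the amount rescheduled obeys the same bound, but an explicit description of the value curve can require quadratic size.

The lower bounds in Theorems 3 and 4 are unconditional, that in Theorem 3(ii) within its stated model. Theorem 5(ii) is a reduction: it limits improvement of the exponent $3/2$ only to the extent that the triangle problem is hard. All the complexity statements concern exact values and count arithmetic operations and comparisons.

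Two extensions are left open. For unequal input and output rates, the proof of Theorem 1 applies with $P$ equal to the larger rate, but we have not determined the best constant. For a leaking store, adding a constant to all levels changes the trades, so that the upper bound in Lemma 1(i) needs a replacement.

## References

[1] J. R. Cruise, R. J. Gibbens and S. Zachary, "Optimal control of storage for arbitrage, with applications to energy systems," arXiv:1307.0800, 2013.

[2] J. Cruise, L. Flatley, R. Gibbens and S. Zachary, "Optimal control of storage incorporating market impact and with energy applications," arXiv:1406.3653, 2014.

[3] R. Girard, "Exact value functions and sensitivities for energy storage by fast Legendre transforms," arXiv:2610.31213, 2026.

[4] T. Vidal, D. Gribel and P. Jaillet, "Separable convex optimization with nested lower and upper constraints," *INFORMS Journal on Optimization*, vol. 1, 2019.

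[5] V. Kolmogorov, T. Pock and M. Rolinek, "Total variation on a tree," *SIAM Journal on Imaging Sciences*, vol. 9, 2016.

[6] J. Friedman, T. Hastie, H. Höfling and R. Tibshirani, "Pathwise coordinate optimization," *Annals of Applied Statistics*, vol. 1, 2007.

[7] H. Hoefling, "A path algorithm for the fused lasso signal approximator," *Journal of Computational and Graphical Statistics*, vol. 19, 2010.

[8] T. Nitayanont, C. Lu and D. S. Hochbaum, "Path of solutions for fused lasso problems," in *Proc. ICPRAM*, 2024.

[9] J. Bento, R. Furmaniak and S. Ray, "On the complexity of the weighted fused lasso," *IEEE Signal Processing Letters*, vol. 25, 2018.

[10] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[11] M. Ben-Or, "Lower bounds for algebraic computation trees," in *Proc. 15th ACM Symposium on Theory of Computing*, 1983.

[12] V. Vassilevska Williams and R. Williams, "Finding, minimizing, and counting weighted subgraphs," *SIAM Journal on Computing*, vol. 42, 2013.
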